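\documentclass{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{tikz}

\newcommand{\net}{\mathcal{N}}
\newcommand{\MFF}{\mathcal{MFF}}
\newcommand{\MSF}{\mathcal{MSF}}

\begin{document}
\title{A Short Proof that Maximum FACTS Flow is Strongly NP-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Lehmann, Grastien and Van Hentenryck showed that it is strongly NP-complete to decide whether a Linear DC power network with FACTS devices can serve a given load. Their proof relies on a numerically tuned sub-network with exactly two optimal states. We give a direct reduction from satisfiability that needs no such sub-network: a truth value is the sign of a phase angle. The same construction covers line switching and shows that, on general networks, neither problem has a fully polynomial-time approximation scheme unless $\mathrm{P}=\mathrm{NP}$. A second short reduction shows that, with numbers written in binary, the FACTS problem is NP-complete even on a single cycle.
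\end{abstract}

\section{Introduction}

An operator who cannot meet all demand for power wants to serve as much of it as the network permits. Power cannot be routed at will, because the flow on a line is tied to the phase angles at its ends. The operator can, however, switch lines off, or adjust their susceptance with \emph{Flexible Alternating Current Transmission System} (FACTS) devices. In the Linear DC model, these options lead to the \emph{maximum switching flow} (MSF) and \emph{maximum FACTS flow} (MFF) problems.

Lehmann, Grastien and Van Hentenryck proved that the MFF problem is strongly NP-complete \cite[Theorem~1]{LGV15}, and noted that their reduction adapts to switching. Switching is discrete by nature, and several short hardness proofs are known for it \cite{LGV14,LGV15,Kocuk}. A FACTS device is a continuous control. The proof in \cite{LGV15} therefore first manufactures a discrete choice. It builds a \emph{choice network} with six nodes and seven edges, solves the nonconvex flow problem on it exactly, shows that every optimum exports one of two amounts of power, and shows that importing power is harmful. Copies of this network then encode exact cover. Lehmann, Bent and Pan \cite{LBP15} explain the mechanism behind the same construction. It is the only proof for FACTS devices that we have seen.\footnote{Lehmann's thesis \cite{Thesis} also studies the complexity of power system problems. We have not been able to compare with its proofs.}

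This paper shows that the choice network and its analysis can be dropped. Whatever the setting of a FACTS device, the \emph{direction} of the flow on its line depends only on the phase angles. We represent each clause of a formula by a node held at angle $0$, and each variable by a node whose angle is free. A clause node with a surplus of power needs a variable with a positive angle, and one with a deficit needs a variable with a negative angle. This is already monotone satisfiability, so nothing has to be forced to take discrete values. One device is taken from \cite{LGV15}: we hold the clause nodes in place with congested generator edges, as their ``glue network'' does for the elements to be covered.

Section~\ref{sec:model} defines the problems. Section~\ref{sec:general} contains the whole proof of strong NP-completeness, followed by its consequences for switching and approximation. Section~\ref{sec:trees} treats the other use of the FACTS choice network in \cite{LGV15}, hardness on cacti, and strengthens that result to a single cycle. The calculations for approximation and for cycles are in the appendix. We do not revisit the theorems of \cite{LGV15} on switching in restricted graph classes, which do not use the FACTS choice network. The only outside results we need are the NP-completeness of 3-SAT and Subset Sum \cite{GJ79} and the polynomial solvability of linear programs \cite{Kh79}.

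\section{Problem Definition}
\label{sec:model}

We use the model of \cite{LGV15}. Generation and load are determined by the flows, so we do not keep separate variables for them.

\subsection{Network Model}

\begin{definition}
A \emph{FACTS Linear DC network (FLDC network)} $\net$ is a simple graph with two disjoint sets of nodes, the \emph{generators} and the \emph{loads}. Each edge has a \emph{susceptance limit} $[s,t]$ and a \emph{capacity} $c$, where $s\le t$ and $c$ are nonnegative rationals. If $s=t$ on every edge, $\net$ is an \emph{LDC network}.
\end{definition}
Such an edge between $a$ and $b$ is written $\{a,b\}_{[s,t]}^{c}$, or $\{a,b\}_{s}^{c}$ if $s=t$.

\subsection{Power Flow Equations}

Choose a \emph{phase angle} $\Theta(a)\in\mathbb{R}$ for each node and a \emph{susceptance} $S(a,b)=S(b,a)\in[s,t]$ for each edge $\{a,b\}_{[s,t]}^c$. The \emph{flow} from $a$ to $b$ is then
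\[
F(a,b):=S(a,b)\,\bigl(\Theta(b)-\Theta(a)\bigr),
\]
and the \emph{net outflow} of $a$ is the sum of $F(a,b)$ over its neighbours $b$. Adding a constant to all angles changes no flow.

\begin{definition}
The pair $(S,\Theta)$ is a \emph{feasible solution} if $|F(a,b)|\le c$ on every edge and the net outflow is nonnegative at generators, nonpositive at loads, and zero at all other nodes. Its \emph{value} is the total net outflow of the generators.
\end{definition}
An edge at a generator is \emph{congested} if it carries its full capacity away from that generator.

\subsection{Reconfiguration Problems}

\begin{definition}
For an FLDC network $\net$, let $\MFF(\net)$ be the largest value of a feasible solution. For an LDC network $\net$, let $\MSF(\net)$ be the largest value of a feasible solution of any network obtained from $\net$ by removing edges. Given $\net$ and a rational $T$, the \emph{MFF problem} asks whether $\MFF(\net)\ge T$, and the \emph{MSF problem} asks whether $\MSF(\net)\ge T$.
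\end{definition}

\section{General Complexity}
\label{sec:general}

Membership in NP follows from the observation, made in \cite{LBP15}, that the FACTS problem is linear once the flow directions are fixed.

\begin{lemma}
\label{lem:np}
Both the MFF problem and the MSF problem belong to NP.
\end{lemma}
\begin{proof}
For MFF, guess an orientation $(a,b)$ of every edge and require $\Delta:=\Theta(b)-\Theta(a)\ge0$. A susceptance in $[s,t]$ that produces the flow $F(a,b)$ exists if and only if $s\Delta\le F(a,b)\le t\Delta$. What remains is a linear program in $\Theta$ and $F$. For MSF, guessing the removed edges leaves a linear program.
\qed
\end{proof}

We reduce from \emph{monotone satisfiability} \cite{Gold78}. An instance $\varphi$ has $n$ variables and $m\ge1$ clauses. Each clause $k$ is a set of at most three variables together with a sign $\sigma_k$, which is $+1$ if none of them is negated and $-1$ if all are. An assignment $\tau$ of values $\pm1$ to the variables \emph{satisfies} $\varphi$ if every clause $k$ contains a variable $v$ with $\tau(v)=\sigma_k$.

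This problem is NP-hard. In a 3-SAT formula, replace each literal $\neg v$ by a new variable $v'$, and then add the clauses $\neg v\vee\neg v'$. A satisfying assignment of the old formula extends by $v':=\neg v$. A satisfying assignment of the new formula satisfies the old one, because $v'$ implies $\neg v$.

\begin{theorem}
\label{thm:main}
The MFF problem is strongly NP-complete, even if every edge of variable susceptance has the limit $[1,5]$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:np}, only hardness remains. Given $\varphi$, the network $\net_\varphi$ has a generator $g$ and a load $l$. Each variable $v$ is a load with its own generator $g_v$. Each clause $k$ is a node that is neither a generator nor a load. The edges are
\[
\{g,l\}_{20}^{40},\qquad
\{g,k\}_{20}^{20},\qquad
\{k,l\}_{20-3\sigma_k}^{20-3\sigma_k},\qquad
\{g_v,v\}_{1}^{5m}
\]
for all clauses $k$ and variables $v$, and $\{k,v\}_{[1,5]}^{5}$ whenever $v\in k$ (see Figure~\ref{fig:clause}). Let $T:=40+20m+5mn$ be the total capacity of the edges at generators. All numbers are polynomially bounded integers, so it suffices to show
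\[
\MFF(\net_\varphi)\ge T\iff\varphi\text{ is satisfiable.}
\]

A feasible solution reaches the value $T$ exactly when all edges at generators are congested. Normalize $\Theta(g)=-1$. Then the edges at $g$ are congested exactly when
\begin{equation}
\label{eq:pin}
\Theta(l)=1\quad\text{and}\quad\Theta(k)=0\ \text{ for every clause }k.
\end{equation}
In that case $k$ receives $20$ from $g$ and sends $20-3\sigma_k$ to $l$, so its net outflow is zero exactly when
\begin{equation}
\label{eq:clause}
\sum_{v\in k}S(k,v)\,\Theta(v)=3\sigma_k.
\end{equation}

Suppose that a feasible solution has value $T$. By (\ref{eq:clause}), every clause $k$ contains a variable whose angle has the sign $\sigma_k$. Hence $\varphi$ is satisfied by setting $\tau(v):=+1$ if $\Theta(v)>0$ and $\tau(v):=-1$ otherwise.

Conversely, let $\tau$ satisfy $\varphi$. Take the angles (\ref{eq:pin}), $\Theta(v):=\tau(v)$ and $\Theta(g_v):=\tau(v)-5m$, which congest all edges at generators. In each clause $k$, pick a variable $u$ with $\tau(u)=\sigma_k$. Set $S(k,v):=1$ for the at most two other variables, and
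\[
S(k,u):=3-\sigma_k\sum_{v\in k\setminus\{u\}}\tau(v)\ \in[1,5].
\]
Then (\ref{eq:clause}) holds. Each edge $\{k,v\}$ carries at most $5$, and every other edge carries exactly its capacity. The load $l$ only receives power. Each load $v$ receives $5m$ from $g_v$ and sends at most $5m$ to clauses. So the solution is feasible and has value $T$.
\qed
\end{proof}

\begin{figure}[t]
\centering
\begin{tikzpicture}[>=stealth,font=\small,
  gen/.style={draw,rectangle},
  ld/.style={draw,rectangle,rounded corners,double},
  bus/.style={draw,circle,inner sep=2pt}]
\node[gen] (g) at (-4,0) {$g:-1$};
\node[bus] (k) at (0,0) {$k:0$};
\node[ld] (l) at (4,0) {$l:1$};
\node[ld] (a) at (-2.5,-1.5) {$v_1:1$};
\node[ld] (b) at (0,-1.5) {$v_2:-1$};
\node[ld] (c) at (2.5,-1.5) {$v_3:-1$};
\node[gen] (ga) at (-2.5,-2.7) {$g_{v_1}$};
\node[gen] (gb) at (0,-2.7) {$g_{v_2}$};
\node[gen] (gc) at (2.5,-2.7) {$g_{v_3}$};
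\draw[->] (g) to[bend left=20] node[above] {$40$} (l);
\draw[->] (g) -- node[above] {$20$} (k);
\draw[->] (k) -- node[above] {$17$} (l);
\draw[->,dashed] (k) -- node[above left] {$5$} (a);
\draw[->,dashed] (b) -- node[right] {$1$} (k);
\draw[->,dashed] (c) -- node[above right] {$1$} (k);
\draw[->] (ga) -- node[right] {$5m$} (a);
\draw[->] (gb) -- node[right] {$5m$} (b);
\draw[->] (gc) -- node[right] {$5m$} (c);
\end{tikzpicture}
\caption{The clause $k=v_1\vee v_2\vee v_3$ when only $v_1$ is true. Numbers in nodes are angles and numbers on edges are flows. Dashed edges have FACTS devices.}
\label{fig:clause}
\end{figure}

The same construction handles switching.

\begin{corollary}
\label{cor:msf}
The MSF problem is strongly NP-complete.
\end{corollary}
\begin{proof}
Obtain the LDC network $\net'_\varphi$ from $\net_\varphi$ by fixing the susceptance of every edge $\{k,v\}$ at $3$. If $\tau$ satisfies $\varphi$, use the angles above and, among the edges from $k$ to its variables, keep only $\{k,u\}$. This gives a feasible solution of value $T$.

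Conversely, in a solution of value $T$ all edges at generators are present and congested. Each edge $\{k,l\}$ is present too, since $k$ receives $20$ and can send at most $15$ to its variables. So (\ref{eq:clause}) holds with $S(k,v):=0$ on removed edges, and the signs of the angles satisfy $\varphi$ as before.
\qed
\end{proof}

A \emph{fully polynomial-time approximation scheme} (FPTAS) finds a feasible solution of value at least $1-\varepsilon$ times the optimum, in time polynomial in the input size and $1/\varepsilon$. Optimal values need not be integers here, so excluding an FPTAS takes a gap in addition to strong NP-hardness.

\begin{corollary}
\label{cor:fptas}
Unless $\mathrm{P}=\mathrm{NP}$, neither $\MFF$ nor $\MSF$ has an FPTAS on general networks.
\end{corollary}
\begin{proof}
In both $\net_\varphi$ and $\net'_\varphi$, the signs of the angles satisfy $\varphi$ as soon as the value is at least $T-1$; this is checked in the appendix. An FPTAS run with $\varepsilon=1/T$ would therefore reach $T-1$ if and only if $\varphi$ is satisfiable, and it would take polynomial time.
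\qed
\end{proof}

\section{Beyond Trees}
\label{sec:trees}

The MFF problem is polynomial on trees and NP-complete on cacti, the graphs in which no edge lies on two cycles \cite[Lemma~4 and Theorem~4]{LGV15}. The hardness proof uses one choice network for each number of a Subset Sum instance. At the heart of its analysis is a bound on $F\,(1-1/S)$ that is tight in two cases. On a cycle, a bound of this kind applies directly to the objective, and a single edge can replace each choice network.

\begin{theorem}
\label{thm:cycle}
With numbers written in binary, the MFF problem is NP-complete for networks that consist of one cycle.
\end{theorem}
\begin{proof}
A \emph{Subset Sum} instance consists of positive integers $x_1,\dots,x_n$ and $w$, with $n\ge1$. It is \emph{solvable} if $\sum_{i\in J}x_i=w$ for some $J\subseteq\{1,\dots,n\}$. Put
\[
X:=x_1+\dots+x_n,\qquad x_0:=3X,\qquad B:=18X,\qquad d:=\frac{4w}{n+1}.
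\]
The network $\net_{x,w}$ is the cycle $g_0,l_0,g_1,l_1,\dots,g_n,l_n$ with generators $g_i$, loads $l_i$ and edges
\[
\{g_i,l_i\}_{[2,6]}^{6x_i}\quad\text{and}\quad\{g_{i+1},l_i\}_{B/d}^{B}
\qquad(0\le i\le n,\ g_{n+1}:=g_0).
\]
It can be built in polynomial time. For $T':=12X+(n+1)B+12w$, the appendix shows that $\MFF(\net_{x,w})\ge T'$ if and only if the instance is solvable. Lemma~\ref{lem:np} gives membership in NP.
\qed
\end{proof}

\section{Conclusion}

The flow directions are the only information that Lemma~\ref{lem:np} has to guess, and the proof of Theorem~\ref{thm:main} stores a truth assignment in exactly this information. This is why it needs no sub-network with discrete optimal states. Theorem~\ref{thm:cycle} shows that one cycle already makes the FACTS problem hard. That reduction uses large numbers, so it does not decide whether there is an FPTAS on cycles or on cacti.

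\begin{thebibliography}{8}

\bibitem{LGV15}
Lehmann, K., Grastien, A., Van Hentenryck, P.:
The complexity of switching and FACTS maximum-potential-flow problems.
arXiv:1507.04820 (2015)

\bibitem{LGV14}
Lehmann, K., Grastien, A., Van Hentenryck, P.:
The complexity of DC-switching problems.
arXiv:1411.4369 (2014)

\bibitem{Kocuk}
Kocuk, B., Jeon, H., Dey, S.S., Linderoth, J., Luedtke, J., Sun, A.:
A cycle-based formulation and valid inequalities for DC power transmission problems with switching.
arXiv:1412.6245 (2014)

\bibitem{LBP15}
Lehmann, K., Bent, R., Pan, F.:
Maximizing electrical power supply using FACTS devices.
arXiv:1507.05541 (2015)

\bibitem{Thesis}
Lehmann, K.:
Computational Complexity of Electrical Power System Problems.
PhD thesis, The Australian National University (2017)

\bibitem{GJ79}
Garey, M.R., Johnson, D.S.:
Computers and Intractability: A Guide to the Theory of NP-Completeness.
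W.H. Freeman, San Francisco (1979)

\bibitem{Kh79}
Khachiyan, L.G.:
A polynomial algorithm in linear programming.
Soviet Mathematics Doklady \textbf{20} (1979) 191--194

\bibitem{Gold78}
Gold, E.M.:
Complexity of automaton identification from given data.
Information and Control \textbf{37}(3) (1978) 302--320

\end{thebibliography}

\appendix
\section{Proofs}

\subsubsection{Proof of Corollary~\ref{cor:fptas}:}
Consider a feasible solution of value at least $T-1$, either in $\net_\varphi$ or in $\net'_\varphi$ with some edges removed. Treat removed edges as having susceptance $0$. Each edge at a generator falls short of congestion by at most $1$, and in particular is present. With $\Theta(g)=-1$ we obtain, for every clause $k$,
\[
19\le F(g,k)\le20,\qquad -\tfrac1{20}\le\Theta(k)\le0,\qquad \Theta(l)\ge\tfrac{19}{20}.
\]
Since $k$ can send at most $15$ to its variables, the edge $\{k,l\}$ is present. The net outflow of $k$ is zero, so
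\[
\sum_{v\in k}S(k,v)\bigl(\Theta(v)-\Theta(k)\bigr)=F(g,k)-F(k,l).
\]
If $\sigma_k=-1$, the right side is at most $20-23\cdot\frac{19}{20}<0$, so some $v\in k$ has $\Theta(v)<\Theta(k)\le0$. If $\sigma_k=+1$, the right side is at least $19-17=2$. Then some $v\in k$ has $\Theta(v)>0$, because otherwise the left side would be at most $3\cdot5\cdot\frac1{20}<2$. Hence the signs of the angles satisfy $\varphi$.
\qed

\subsubsection{Proof of Theorem~\ref{thm:cycle}:}
Indices run from $0$ to $n$, so $\sum_i x_i=4X$. Write $a_i:=\Theta(l_i)-\Theta(g_i)$ and $b_i:=\Theta(l_i)-\Theta(g_{i+1})$. Real numbers $a_i,b_i$ arise from angles in this way if and only if
\begin{equation}
\label{eq:cycle}
\sum_i a_i=\sum_i b_i.
\end{equation}
Let $S_i:=S(g_i,l_i)$ and $F_i:=S_ia_i$. By (\ref{eq:cycle}), the value of a feasible solution is
\[
\sum_i F_i+\frac Bd\sum_i b_i
=\sum_i F_i\Bigl(1-\frac3{S_i}\Bigr)+\Bigl(\frac Bd+3\Bigr)\sum_i b_i .
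\]
We have $|F_i|\le6x_i$, $|1-3/S_i|\le\frac12$ and $b_i\le d$. So the value is at most $3\sum_i x_i+(n+1)(B+3d)=T'$, with equality if and only if
\begin{equation}
\label{eq:states}
b_i=d\quad\text{and}\quad(S_i,a_i)\in\{(6,x_i),\,(2,-3x_i)\}\qquad\text{for all }i.
\end{equation}
Given (\ref{eq:states}), let $I:=\{i\mid a_i=x_i\}$. Then (\ref{eq:cycle}) reads $4\sum_{i\in I}x_i-12X=4w$, that is,
\begin{equation}
\label{eq:sum}
\sum_{i\in I}x_i=x_0+w.
\end{equation}

If a feasible solution has value $T'$, then (\ref{eq:sum}) holds. Since $x_0+w>X$, we have $0\in I$, and $I\setminus\{0\}$ solves the instance.

Conversely, let $J$ solve the instance, and make the choices in (\ref{eq:states}) so that $I=J\cup\{0\}$. Then (\ref{eq:sum}) holds, so suitable angles exist. All capacities are respected. The net outflow of $g_i$ and the net inflow of $l_i$ both equal $B+F_i\ge B-6x_i\ge0$. So the solution is feasible and has value $T'$.
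\qed

\end{document}
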